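# Structural Completeness of a Multi-channel Linear System with Repeated Matrix Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized multi-channel linear system is structurally complete when its fixed spectrum is empty for almost all parameter values. Explicit conditions for this property are known when each parameter enters with rank one. This paper treats systems that depend polynomially on unrestricted $d\times d$ matrix parameters, each used at most $r$ times, with all known gains acting as scalars. For $d\ge r$, the fixed spectrum is determined at almost every parameter value. The resulting necessary and sufficient condition does not involve $d$, and for rational data it can be checked in deterministic polynomial time. The threshold $d\ge r$ is sharp for every $r$. The proof rests on a result of independent interest: in characteristic zero, a matrix pencil whose variables have coefficients of rank at most $r$ attains its noncommutative rank on $r\times r$ matrices, however large the pencil is.

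## I. Introduction

Consider the $k$-channel linear system

$$\dot x=Ax+\sum_{i=1}^kB_iu_i,\qquad y_i=C_ix \tag{1}$$

in which $u_i$ may depend only on $y_i$. Its *fixed spectrum* is

$$\Lambda_F=\bigcap_{F_1,\dots,F_k}\sigma\Big(A+\sum_{i=1}^kB_iF_iC_i\Big)$$

where the $F_i$ range over real matrices. Wang and Davison [1] showed that decentralized linear time-invariant controllers can stabilize (1) exactly when $\Lambda_F$ is stable; see also [2]. Some fixed eigenvalues can be circumvented by time-varying control. The others are the quotient fixed modes of [3], called *firmly fixed* in [4].

Physical parameters are seldom known exactly, so one asks whether $\Lambda_F$ is empty for almost all of their values. Sezer and Šiljak [5] settled this question for Lin's model [6], in which the nonzero entries are independent. Murota [7] also allowed known constants. Liu and Morse [4] named the property *structural completeness* and studied dependent parameters. When each parameter enters linearly and with rank one, they found that completeness can fail in only two ways: zero is a fixed eigenvalue, or there is a firmly fixed eigenvalue. For general polynomial dependence, their condition still asks for parameter values at which a rank test succeeds. Related results on controllability are in [8].

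Rank one roughly means that no component is used twice. It excludes, for instance, the identical coupled pendulums that motivate polynomial dependence in [4]. For scalar parameters, dropping the restriction altogether meets a serious obstacle. The system $\dot x=M(p)u$, $y=x$, with $M$ square, is structurally complete exactly when $\det M(p)\not\equiv0$. An efficient deterministic test for this would imply new circuit lower bounds [9].

This paper shows that the obstacle disappears when the signals are vectors of sufficient dimension. Let every signal have $d$ components, and let every unknown gain be a $d\times d$ matrix that is used at most $r$ times. If $d\ge r$, then at almost every parameter value each fixed eigenvalue is either independent of the parameters or firmly fixed. Both kinds are described by subspaces that involve no parameters, and this gives a polynomial-time test. The rank-one theory is the case $r=d=1$. For every $d<r$ the test is necessary but not sufficient. In particular, no characterization is claimed for scalar parameters with $r\ge2$.

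The algebraic core concerns the *noncommutative rank* of a pencil $L_0+\sum_jL_jp_j$, which is the normalized rank obtained by substituting large matrices for the $p_j$. Lovász [10] showed that scalars suffice for spaces spanned by rank-one matrices. Derksen and Makam [11] showed that size $n-1$ suffices for $n\times n$ pencils. Oki and Soma [12] showed that size two suffices for skew-symmetric coefficients of rank two. It is proved here, in characteristic zero, that size $r$ suffices whenever $L_1,\dots,L_q$ have rank at most $r$. This contains all three results in that characteristic. No general bound depending only on $r$ appears to have been published.

Several earlier ideas are used or paralleled. The divisibility in Lemma 2(a) is the regularity lemma of [13], which goes back to Amitsur. The graded subspaces of Section III come from noncommutative realization theory [14]. Linear dependence of noncommutative polynomials at matrix points is studied in [15], and determinants of pencils at large matrix points in [16]. The matrix sizes needed in those two papers grow with the degree or with the size of the pencil.

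Section II describes the parameterizations, and Section III introduces the required notions. The results are stated in Section IV and proved in Section V.

## II. Problem Formulation

Let $p_1,\dots,p_q$ be noncommuting symbols. Write $\mathbb R^N=\mathbb R^{r_1}\oplus\dots\oplus\mathbb R^{r_q}$, let $\Pi_j$ be the projection on the $j$th summand, and put $\Delta(p)=\sum_j\Pi_jp_j$. A linear map $T$ on such a space is *graded nilpotent* if all sufficiently long products $T\Pi_{j_1}T\Pi_{j_2}\cdots T\Pi_{j_t}$ vanish.

A *polynomial parameterization of multiplicity $r$*, where $r\ge1$, is an interconnection

$$\begin{aligned}\dot x&=A_0x+Gw+B_0u, &\quad z&=Hx+Jw+Eu,\\ y&=C_0x+Kw, & w&=\Delta(p)z\end{aligned} \tag{2}$$

with real coefficient matrices, $A_0$ of size $n\times n$, and all $r_j\le r$. The vectors $u$ and $y$ are partitioned into $k$ channels. Two assumptions are made:

- There are no algebraic loops, that is, $J$ is graded nilpotent.
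- There is no feedthrough, that is, $K\Theta(p)E=0$, where $\Theta=\Delta(I-J\Delta)^{-1}$.

Eliminating $z$ and $w$ gives a system (1) with the polynomial coefficients

$$A(p)=A_0+G\Theta H,\qquad B(p)=B_0+G\Theta E,\qquad C(p)=C_0+K\Theta H.$$

Suppose the entries of $A,B,C$ are given by polynomial formulas in which each $p_j$ is written at most $r$ times in total. Assigning one coordinate of $z$ and $w$ to each occurrence gives the form (2).

A *linear parameterization of multiplicity $r$* is the special case

$$\begin{bmatrix}A(p)&B(p)\\C(p)&0\end{bmatrix}=\sum_{j=1}^q\begin{bmatrix}A^{(j)}&B^{(j)}\\C^{(j)}&0\end{bmatrix}p_j \tag{3}$$

in which each coefficient matrix has rank at most $r$. Rank factorizations put (3) in the form (2), with $A_0,B_0,C_0,J$ zero and

$$A^{(j)}=G\Pi_jH,\qquad B^{(j)}=G\Pi_jE,\qquad C^{(j)}=K\Pi_jH. \tag{4}$$

The linear parameterizations of [4] are those with $r=1$.

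The system *in dimension $d$* is obtained by letting each scalar signal take values in $\mathbb R^d$ and replacing each $p_j$ by a matrix $P_j\in\mathbb R^{d\times d}$. Thus $\Delta(P)=\sum_j\Pi_j\otimes P_j$, and a known matrix $M$ acts as $M\otimes I_d$. The factor $I_d$ is usually omitted. The entries of $P=(P_1,\dots,P_q)$ are independent, and each $F_i$ is an arbitrary matrix of the enlarged size. For $d=1$ these are the polynomially parameterized systems of [4]. For $d>1$ the order of factors in a product is part of the model.

The system is *structurally complete in dimension $d$* if its fixed spectrum $\Lambda_F(P)$ is empty for some $P$. The problem is to determine $\Lambda_F(P)$ for almost every $P$ and to decide structural completeness from the data in (2).

## III. Preliminaries

A prime denotes transposition. "Generic" and "almost every" mean outside a proper algebraic set. Polynomials are *coprime* if they have no nonconstant common factor.

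A *pencil* over a field $\mathbb K$ is an expression $L(p)=L_0+\sum_{j=1}^qL_jp_j$ with $L_j\in\mathbb K^{a\times b}$. It has *multiplicity $r$* if $\operatorname{rank}L_j\le r$ for $j\ge1$, with no restriction on $L_0$. The generic rank of

$$L(P)=L_0\otimes I_d+\sum_jL_j\otimes P_j$$

is written $\operatorname{grk}_dL$. The noncommutative rank is, in the form given in [17],

$$\operatorname{ncrk}L=b-\max_{\mathscr U\subset\mathbb K^b}\Big(\dim\mathscr U-\dim\sum_{j=0}^qL_j\mathscr U\Big).$$

Since $L(P)$ maps $\mathscr U\otimes\mathbb K^d$ into $(\sum_jL_j\mathscr U)\otimes\mathbb K^d$,

$$\operatorname{grk}_dL\le d\operatorname{ncrk}L\quad\text{for every }d. \tag{5}$$

A square pencil is *full* if its noncommutative rank equals its size.

Let $F(\tilde p)=\operatorname{blkdiag}\{F_1,\dots,F_k\}$, with a new symbol in every entry of every block. For $\lambda\in\mathbb C$, the *closed-loop pencil* is

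$$\begin{bmatrix}\lambda I-A_0&-G\Delta(p)&-B_0&0\\-H&I-J\Delta(p)&-E&0\\0&0&I&-F(\tilde p)\\-C_0&-K\Delta(p)&0&I\end{bmatrix}. \tag{6}$$

It has multiplicity $r$. In any dimension, its value is singular exactly when $\lambda$ is an eigenvalue of $A+BFC$. Let $\Lambda_0$ be the set of $\lambda\in\sigma(A_0)$ for which (6) is not full over $\mathbb C$.

Next let $\mathbb F=\mathbb R(\lambda)$. With the parameter blocks removed from (2), the transfer matrix from $(w,u)$ to $(z,y)$ is

$$\begin{bmatrix}T&X\\Y&Z\end{bmatrix}=\begin{bmatrix}J&E\\K&0\end{bmatrix}+\begin{bmatrix}H\\C_0\end{bmatrix}(\lambda I-A_0)^{-1}\begin{bmatrix}G&B_0\end{bmatrix}.$$

Let $\mathcal S\subset\mathbf k=\{1,\dots,k\}$. A subscript $\mathcal S$ on an input matrix selects the columns of the channels in $\mathcal S$. A subscript $\mathbf k-\mathcal S$ on an output matrix selects the rows of the other channels. The submatrix of $Z$ obtained by making both selections is $Z_{\mathcal S}$.

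A subspace is *graded* if it is invariant under every $\Pi_j$. Define two subspaces of $\mathbb F^N$:

- $\mathscr R_{\mathcal S}$ is the smallest graded $T$-invariant subspace containing the columns of $X_{\mathcal S}$.
- $\mathscr N_{\mathcal S}$ is the largest graded $T$-invariant subspace contained in $\ker Y_{\mathbf k-\mathcal S}$.

The set $\mathcal S$ is *blocked* if $Z_{\mathcal S}=0$ and $\mathscr R_{\mathcal S}\subset\mathscr N_{\mathcal S}$. The sets $\emptyset$ and $\mathbf k$ are always blocked.

For blocked $\mathcal S$, let $T_{\mathcal S}$ be the map induced by $T$ on the graded space $\mathscr N_{\mathcal S}/\mathscr R_{\mathcal S}$. Then $\det(I-T_{\mathcal S}\Delta(P))$ is a polynomial in $P$ over $\mathbb F$ with constant term 1. Multiplying it by the least common denominator of its coefficients gives a real polynomial $\chi_{\mathcal S}(\lambda,P)$. By construction, $\chi_{\mathcal S}$ has no nonconstant factor depending on $\lambda$ alone.

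None of $\Lambda_0$, $\mathscr R_{\mathcal S}$, $\mathscr N_{\mathcal S}$ and $T_{\mathcal S}$ involves $P$ or $d$.

## IV. Main Results

The first theorem concerns pencils. The other three concern multi-channel systems.

**Theorem 1.** *Let $L$ be a pencil of multiplicity $r\ge1$ over an algebraically closed field of characteristic zero. Then $\operatorname{grk}_dL=d\operatorname{ncrk}L$ for every $d\ge r$.*

**Remark 1.** For a full $n\times n$ pencil, either some $L_j$ with $j\ge1$ is invertible and scalars suffice, or the multiplicity is $n-1$. This recovers the bound of [11] in characteristic zero. Another consequence, contained in Lemma 4, is that a formula for a nonzero polynomial identity of complex $d\times d$ matrices must use some variable more than $d$ times.

**Theorem 2.** *Let (2) be a polynomial parameterization of multiplicity $r$, and let $d\ge r$. For almost every $P$,*

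$$\Lambda_F(P)=\Lambda_0\ \cup\bigcup_{\mathcal S\ \mathrm{blocked}}\{\lambda:\chi_{\mathcal S}(\lambda,P)=0\}. \tag{7}$$

*The system is structurally complete in dimension $d$ if and only if $\Lambda_0=\emptyset$ and $T_{\mathcal S}$ is graded nilpotent for every blocked $\mathcal S$.*

**Remark 2.** If $\mathcal S$ is blocked, the transfer matrix from the inputs in $\mathcal S$ to the outputs outside $\mathcal S$ vanishes for every $P$. The proof shows that, for almost every $P$, the roots of $\chi_{\mathcal S}$ satisfy the rank condition (9) for this $\mathcal S$. They are therefore firmly fixed [4, Remark 1]. All other fixed eigenvalues in (7) are constants.

For a linear parameterization, let $\mathscr R^0_{\mathcal S}\subset\mathbb R^n$ be the smallest subspace that is invariant under all $A^{(j)}$ and contains the images of all $B^{(j)}_{\mathcal S}$. Let $\mathscr N^0_{\mathcal S}$ be the largest subspace that is invariant under all $A^{(j)}$ and is annihilated by all $C^{(j)}_{\mathbf k-\mathcal S}$.

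**Theorem 3.** *Let (3) be a linear parameterization of multiplicity $r$, and let $d\ge r$. The system is structurally complete in dimension $d$ if and only if*

*(i) $0\notin\Lambda_0$, and*

*(ii) there is no $\mathcal S\subset\mathbf k$ for which $\mathscr R^0_{\mathcal S}$ is a proper subspace of $\mathscr N^0_{\mathcal S}$.*

*Moreover, for every $r\ge2$ there is a 2-channel linear parameterization of multiplicity $r$ that satisfies (i) and (ii) and is structurally incomplete in every dimension $d<r$.*

**Remark 3.** For $d\ge r$, condition (i) says that $A+BFC$ has generic rank $nd$. So the case $r=d=1$ is Theorem 2 of [4], with the subspace condition in parameter-free form.

**Remark 4.** The conditions of Theorems 2 and 3 are necessary in every dimension. Indeed, block diagonal repetition of the $P_j$ and of the gains shows that completeness in dimension $d$ implies completeness in dimension $rd$.

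**Theorem 4.** *If the matrices in (2) are rational, the condition of Theorem 2 can be decided deterministically in time polynomial in their total bit size. The multiplicity and the number of channels need not be bounded.*

## V. Analyses

Throughout this section, $\mathbb K$ is an algebraically closed field of characteristic zero.

### A. Proof of Theorem 1

Let $\mathbb K(P)$ be the field of rational functions in the entries of $P$. The group $SL_d(\mathbb K)$ acts by $g\cdot P=(gP_1g^{-1},\dots,gP_qg^{-1})$. A matrix $M$ over $\mathbb K(P)$, partitioned into $d\times d$ blocks, is *equivariant* if

$$M(g\cdot P)=(I\otimes g)M(P)(I\otimes g)^{-1}\quad\text{for all }g.$$

Values of pencils are equivariant. So are block submatrices, products and inverses of equivariant matrices.

Suppose an equivariant matrix is a $\mathbb K(P)$-linear combination of equivariant matrices that are independent over $\mathbb K(P)$. Then its coefficients are invariant functions, because they are unique.

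Let $\zeta$ be a primitive $d$th root of unity. The matrix $\zeta I$ lies in $SL_d(\mathbb K)$ and fixes every $P$. The first two lemmas exploit this fact.

**Lemma 1.** *Let $\omega$ be a nonzero polynomial map, with coprime components, between finite-dimensional spaces on which $SL_d(\mathbb K)$ acts linearly. Suppose that for each $g$, $\omega(gx)$ equals $g\omega(x)$ times a rational function of $x$. Then $\omega(gx)=g\omega(x)$.*

**Proof of Lemma 1:** The components of $g^{-1}\omega(gx)$ are also coprime, so the rational function is a nonzero constant $\gamma(g)$. The map $\gamma$ is a homomorphism into an abelian group. Since $SL_d(\mathbb K)$ is its own commutator subgroup, $\gamma=1$. ∎

**Lemma 2.** *(a) The rank over $\mathbb K(P)$ of an equivariant matrix is a multiple of $d$.*

*(b) Let $\phi_1,\dots,\phi_s$ be equivariant $d\times md$ matrices that are linearly independent over $\mathbb K(P)$, where $s\le d$. Then the rows $v'\phi_1(P),\dots,v'\phi_s(P)$ are linearly independent for generic $(P,v)$, $v\in\mathbb K^d$.*

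**Proof of Lemma 2:** (a) Let the rank be $\rho>0$. Take the exterior product of a basis of the column space, and scale it to a polynomial vector $\omega(P)$ with coprime components. By equivariance, Lemma 1 applies to $\omega$. Taking $g=\zeta I$ gives $\omega=\zeta^\rho\omega$, so $d$ divides $\rho$.

(b) Suppose the rows are dependent over $\mathbb K(P,v)$. After renumbering, let the first $t\le d$ of them form a minimal dependent family. They satisfy a relation

$$\sum_{\alpha=1}^t c_\alpha(P,v)\,v'\phi_\alpha(P)=0$$

which is unique up to a factor. By Cramer's rule, the $c_\alpha$ may be taken to be polynomials that are homogeneous of degree $t-1$ in $v$. After division by their greatest common divisor, they are coprime and homogeneous in $v$ of some degree $e<d$.

Let $g$ send $(P,v')$ to $(g\cdot P,v'g^{-1})$. This multiplies all the rows on the right by the same invertible matrix. By uniqueness of the relation and Lemma 1, the $c_\alpha$ are invariant. Taking $g=\zeta I$ gives $\zeta^{e}=1$, so $e=0$. Thus the $c_\alpha$ do not depend on $v$, and $\sum_\alpha c_\alpha\phi_\alpha=0$. This contradicts the hypothesis. ∎

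The next lemma is the main step. For functions computed by a pencil of multiplicity $d$, independence over the constants is enough.

**Lemma 3.** *Let $L$ be a square pencil of multiplicity $d$ with $L(P)$ invertible over $\mathbb K(P)$. Let $R$ and $X$ be constant matrices, where $R$ has $s\le d$ rows. Let $\phi_1,\dots,\phi_s$ be the block rows of $RL(P)^{-1}X$. If they are linearly independent over $\mathbb K$, then $v'\phi_1(P),\dots,v'\phi_s(P)$ are linearly independent for generic $(P,v)$.*

**Proof of Lemma 3:** By Lemma 2(b), it suffices to prove independence over $\mathbb K(P)$. Suppose instead that $\phi_1,\dots,\phi_t$ are independent over $\mathbb K(P)$ and

$$\phi_{t+1}=\sum_{\alpha=1}^tc_\alpha(P)\phi_\alpha,\qquad t<s\le d.$$

The $c_\alpha$ are invariant. It will be shown that they are constant, which contradicts the hypothesis.

Fix $j$, and let $\partial_W$ denote the derivative with respect to $P_j$ in the direction $W\in\mathbb K^{d\times d}$. Put $c=(c_1,\dots,c_t,-1,0,\dots,0)$. Differentiating $cRL(P)^{-1}X=0$ gives

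$$\sum_{\alpha=1}^t(\partial_Wc_\alpha)\phi_\alpha=cRL(P)^{-1}(L_j\otimes W)L(P)^{-1}X=\sum_{\beta=1}^{\ell}\theta_\beta W\psi_\beta. \tag{8}$$

The last expression comes from writing $L_j$ as a sum of $\ell\le d$ matrices of rank one. The $d\times d$ matrices $\theta_\beta$ and the block rows $\psi_\beta$ are equivariant and do not depend on $W$.

Express the $\psi_\beta$ in terms of a maximal subfamily that is independent over $\mathbb K(P)$. The coefficients are invariant and can be absorbed into the $\theta_\beta$. So the $\psi_\beta$ may be assumed independent.

Fix a generic $(P,v)$. By Lemma 2(b), the rows $v'\psi_\beta(P)$ are independent. Putting $W=\xi v'$ in (8) shows that the linear map

$$\xi\longmapsto\sum_\beta\big(\theta_\beta(P)\xi\big)\big(v'\psi_\beta(P)\big),\qquad\xi\in\mathbb K^d,$$

takes its values in the span of $\phi_1(P),\dots,\phi_t(P)$. Since $t<d$, this map annihilates some $\xi\ne0$. Independence of the rows then gives $\theta_\beta(P)\xi=0$ for all $\beta$.

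Each $\theta_\beta$ is therefore generically singular, and so it is zero by Lemma 2(a). Now (8) gives $\partial_Wc_\alpha=0$ for all $W$. As $j$ was arbitrary and the characteristic is zero, the $c_\alpha$ are constant. ∎

**Proof of Theorem 1:** Let $\mathscr U\subset\mathbb K^b$ be the smallest subspace such that the kernel of $L(P)$ over $\mathbb K(P)$ lies in $\mathscr U\otimes\mathbb K(P)^d$. Put $\mathscr V=\sum_{j\ge0}L_j\mathscr U$. The restricted pencil from $\mathscr U$ to $\mathscr V$ has the same kernel and has multiplicity $r$. If it is generically onto, the kernel has dimension $d(\dim\mathscr U-\dim\mathscr V)$, which gives equality in (5).

It may thus be assumed that $\mathscr U=\mathbb K^b\ne0$ and $\mathscr V=\mathbb K^a$. It remains to prove that $L(P)$ is generically onto.

By Lemma 2(a), adjoining a block column or a block row to a block submatrix raises its rank by $0$ or $d$. Select block columns greedily, and then block rows. After permutations,

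$$L=\begin{bmatrix}L^{11}&L^{12}\\L^{21}&L^{22}\end{bmatrix}$$

where $L^{11}(P)$ is invertible over $\mathbb K(P)$ and has the same rank as $L(P)$. The kernel of $L(P)$ is then spanned by the columns of

$$\Phi(P)=\begin{bmatrix}L^{11}(P)&L^{12}(P)\\0&I\end{bmatrix}^{-1}\begin{bmatrix}0\\I\end{bmatrix}.$$

Since $\mathscr U=\mathbb K^b$, the block rows of $\Phi$ are independent over $\mathbb K$.

For each $j\ge1$ with $L_j\ne0$, write $L_j=Q_jR_j$, where $R_j$ has at most $r$ rows and these are independent. By Lemma 3, every matrix $(R_j\otimes v')\Phi(P)$ has independent rows at a generic $(P,v)$. Fix such a point and let $\eta L(P)=0$. Differentiating $L\Phi=0$ with respect to $P_j$ in the direction $\xi v'$ gives

$$\eta(Q_j\otimes\xi)\,(R_j\otimes v')\Phi(P)=0.$$

Hence $\eta(Q_j\otimes\xi)=0$ for all $\xi$, and so $\eta(L_j\otimes W)=0$ for all $W$ and all $j\ge1$. Since $\eta L(P)=0$, also $\eta(L_0\otimes I)=0$. Thus $\eta$ annihilates $\mathscr V\otimes\mathbb K^d$, and $\eta=0$. ∎

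### B. Proof of Theorem 2

The following test of Anderson and Clements is needed.

**Proposition 1** [18]. *A number $\lambda$ is in the fixed spectrum of a system (1) of order $n$ if and only if, for some $\mathcal S\subset\mathbf k$,*

$$\operatorname{rank}\begin{bmatrix}\lambda I-A&B_{\mathcal S}\\C_{\mathbf k-\mathcal S}&0\end{bmatrix}<n. \tag{9}$$

A fixed eigenvalue that moves with $P$ corresponds to a common factor of the minors in (9). Lemmas 4–6 identify these factors. In them, $T,X,Y,Z$ are arbitrary matrices over $\mathbb K$, and $T$ acts on a graded space $\mathbb K^N$ whose summands have dimension at most $r\le d$. The symbol $\mathscr R$ denotes the smallest graded $T$-invariant subspace containing the columns of $X$. It is spanned by the columns of the products $\Pi_{j_0}T\Pi_{j_1}\cdots T\Pi_{j_t}X$, $t\ge0$.

**Lemma 4.** *Suppose $Z\ne0$ or $Y\mathscr R\ne0$, and let*

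$$L(p)=\begin{bmatrix}I-T\Delta(p)&-X\\Y\Delta(p)&Z\end{bmatrix}. \tag{10}$$

*Then $\operatorname{grk}_dL\ge(N+1)d$, and the minors of order $Nd$ of $L(P)$ are coprime.*

**Proof of Lemma 4:** The hypothesis says that the noncommutative power series $Z+Y\Delta(I-T\Delta)^{-1}X$ is nonzero. Let $P_j$ be left multiplication by $p_j$ on the algebra of noncommutative polynomials modulo words of length greater than $t$. For large $t$, the value of the series at these nilpotent matrices is nonzero, as is seen by applying it to the empty word. This value is a Schur complement in (10). Hence $\operatorname{ncrk}L\ge N+1$ by (5). Since $L$ has multiplicity $r$, Theorem 1 gives the first assertion.

Suppose a nonconstant polynomial $h$ divides all minors of order $Nd$. It involves some scalar entry of $P$. Starting from a generic $P$, change only that entry so that $h$ vanishes. This changes $L(P)$ by a matrix of rank at most $r$. The new rank is at least $(N+1)d-r\ge Nd$, which is a contradiction. ∎

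**Lemma 5.** *Suppose $\mathscr R=\mathbb K^N$, and let $\Phi(P)=(I-T\Delta(P))^{-1}X$.*

*(a) For each $j$ and generic $(P,v)$, the image of $(\Pi_j\otimes v')\Phi(P)$ equals the image of $\Pi_j$.*

*(b) The minors of order $Nd$ of $[\,I-T\Delta(P)\ \ X\,]$ are coprime.*

**Proof of Lemma 5:** (a) Let $c=c\Pi_j$ be a constant row with $c\Phi\equiv0$. Observe that

$$c\Phi=cX+cT\Delta(I-T\Delta)^{-1}X.$$

So the pencil (10) with $Y=cT$ and $Z=cX$ has generic rank $Nd$. By Lemma 4, $cX=0$ and $cT\mathscr R=0$. Each $c\Pi_i$ is either $c$ or zero, so $c$ annihilates all the products that span $\mathscr R$. Hence $c=0$.

The block rows of $\Phi$ belonging to the $j$th summand are therefore independent over $\mathbb K$. There are at most $d$ of them, and Lemma 3 applies.

(b) Suppose a common factor $h$ of the minors involves $P_j$. Take a generic $(P,v)$, and let $\hat P$ be obtained from $P$ by replacing $P_j$ with $P_j+\xi v'$. The gradient of $h$ with respect to $P_j$ is a nonzero matrix that does not annihilate $v$. So $h(\hat P)$ is a nonconstant polynomial in $\xi$. Choose $\xi$ to be one of its zeros.

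There is then a row $\eta\ne0$ with $\eta(I-T\Delta(\hat P))=0$ and $\eta X=0$. Put $\mu=\eta T(\Pi_j\otimes\xi)$, so that $\mu=\mu\Pi_j$ and

$$\eta(I-T\Delta(P))=\mu(\Pi_j\otimes v'). \tag{11}$$

Multiplying (11) by $\Phi(P)$ gives $0=\mu(\Pi_j\otimes v')\Phi(P)$. By (a), $\mu=0$. Since $I-T\Delta(P)$ is invertible, (11) forces $\eta=0$, a contradiction. ∎

**Lemma 6.** *The polynomial $\det(I-T\Delta(P))$ is constant if and only if $T$ is graded nilpotent.*

**Proof of Lemma 6:** If $T$ is graded nilpotent, then $T\Delta(P)$ is nilpotent and the determinant is 1.

Otherwise take a maximal chain of graded $T$-invariant subspaces. The map $T$ is nonzero on one of the successive quotients, and the determinant is the product of the determinants on these quotients. So assume that $T\ne0$ and that there is no proper nonzero graded invariant subspace.

Choose $j$ and a vector $e=\Pi_je$ with $Te\ne0$, and put $X=Te$. Then $\mathscr R=\mathbb K^N$. By Lemma 5(a), for generic $(P,v)$ there is $\xi$ such that $z=\Phi(P)\xi$ satisfies $(\Pi_j\otimes v')z=e$. With $\hat P$ as in the preceding proof,

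$$(I-T\Delta(\hat P))z=Te\otimes\xi-Te\otimes\xi=0.$$

Since $z\neq0$, the determinant vanishes at $\hat P$. It equals 1 at $P=0$. ∎

**Lemma 7.** *If $h_1,\dots,h_t\in\mathbb F[P]$ are coprime, there is a finite set $\Sigma\subset\mathbb C$ such that, for almost every real $P$, they have no common zero $\lambda\notin\Sigma$.*

**Proof of Lemma 7:** Clear denominators. The greatest common divisor in $\mathbb R[\lambda,P]$ is then a polynomial $a(\lambda)$. By Gauss's lemma, the $h_i/a$ are coprime in $\mathbb R(P)[\lambda]$. So some polynomial combination of the $h_i$ equals $a(\lambda)b(P)$ with $b\ne0$. Let $\Sigma$ consist of the roots of $a$ and of the denominators. ∎

**Proof of Theorem 2:** For each $\mathcal S$, let $L_{\mathcal S}(\lambda,P)$ be (10) formed from $T$, $X_{\mathcal S}$, $Y_{\mathbf k-\mathcal S}$ and $Z_{\mathcal S}$.

Let $\lambda\notin\sigma(A_0)$, and consider the solutions of (2) with $\dot x=\lambda x$, $u_{\mathbf k-\mathcal S}=0$ and $y_{\mathbf k-\mathcal S}=0$. Eliminating $z$ and $w$ identifies them with the kernel of the matrix in (9), up to the sign of $u$. Eliminating $x$ and $w$ identifies them with the kernel of $L_{\mathcal S}$. Hence (9), for the system of order $nd$, is equivalent to

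$$\operatorname{rank}L_{\mathcal S}(\lambda,P)<Nd. \tag{12}$$

The lemmas will be applied over the algebraic closure of $\mathbb F$. Two cases arise.

*Case 1: $\mathcal S$ is not blocked.* Then $Z_{\mathcal S}\ne0$ or $Y_{\mathbf k-\mathcal S}\mathscr R_{\mathcal S}\ne0$. By Lemmas 4 and 7, for almost every $P$, (12) has no solution outside a finite set that is independent of $P$.

*Case 2: $\mathcal S$ is blocked.* In each summand of $\mathbb F^N$, choose a basis adapted to $\mathscr R_{\mathcal S}\subset\mathscr N_{\mathcal S}$. After rows and columns are reordered, $L_{\mathcal S}$ becomes

$$\begin{bmatrix}-X_1&I-T_1\Delta&*&*\\0&0&I-T_{\mathcal S}\Delta&*\\0&0&0&I-T_3\Delta\\0&0&0&Y_3\Delta\end{bmatrix}. \tag{13}$$

This form is valid for all but finitely many $\lambda$.

By minimality of $\mathscr R_{\mathcal S}$, Lemma 5(b) applies to $(T_1,X_1)$. By maximality of $\mathscr N_{\mathcal S}$ and duality, it applies to $(T_3',Y_3')$, with the $P_j$ transposed. By Lemma 7, for almost every $P$ and all $\lambda$ outside a fixed finite set, the matrices

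$$\begin{bmatrix}-X_1&I-T_1\Delta\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}I-\Delta T_3\\Y_3\end{bmatrix}$$

have full row rank and full column rank, respectively.

If $z=T_3\Delta z$ and $Y_3\Delta z=0$, then $\Delta z$ is a null vector of the second matrix, so $z=0$. Thus the last two block rows of (13) have full column rank in the last block column. Row and column operations now remove the starred entries. So, for these $P$ and $\lambda$, (12) holds exactly when $I-T_{\mathcal S}\Delta(P)$ is singular.

Let $\Sigma$ be a finite set containing $\sigma(A_0)$, all the exceptional values in both cases, and the roots of the denominators used to define the $\chi_{\mathcal S}$. By Proposition 1, the two sides of (7) agree outside $\Sigma$ for almost every $P$.

Now fix $\lambda\in\Sigma$. No $\chi_{\mathcal S}(\lambda,\cdot)$ is the zero polynomial, so for almost every $P$ the number $\lambda$ is not a root of any $\chi_{\mathcal S}$. There are three possibilities.

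- If $\lambda\notin\sigma(A_0)$, then $\lambda$ is not an eigenvalue of $A(0)$. So it is not an eigenvalue of $A(P)$ for almost every $P$.
- If $\lambda\in\Lambda_0$, then $\lambda$ is fixed for every $P$, by (5).
- If $\lambda\in\sigma(A_0)-\Lambda_0$, Theorem 1 shows that the determinant of (6) is a nonzero polynomial in $P$ and $F$. So $\lambda$ is not fixed for almost every real $P$.

This proves (7).

If $\Lambda_0=\emptyset$ and every $T_{\mathcal S}$ is graded nilpotent, then every $\chi_{\mathcal S}$ is constant. By (7), the system is structurally complete. If $\Lambda_0\ne\emptyset$, it is not.

Suppose finally that some $T_{\mathcal S}$ is not graded nilpotent. By Lemma 6, $\chi_{\mathcal S}$ is nonconstant. Schur complements and $\det(I-J\Delta(P))=1$ give

$$\det(\lambda I-A(P))=\det(\lambda I_n-A_0)^d\,\det(I-T\Delta(P)).$$

By Gauss's lemma, $\chi_{\mathcal S}$ divides the left side in $\mathbb R[\lambda,P]$. That side is monic in $\lambda$, so $\chi_{\mathcal S}$ has a constant leading coefficient and positive degree in $\lambda$. By (7), $\Lambda_F(P)\ne\emptyset$ for almost every $P$.

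The set of $P$ with $\Lambda_F(P)\ne\emptyset$ is closed, because eigenvalues are locally bounded and the identities $\det(\lambda I-A-BFC)=0$ pass to limits. So it contains every $P$, and the system is structurally incomplete. ∎

### C. Proof of Theorem 3

Here $A_0=0$, so (i) means $\Lambda_0=\emptyset$.

(Necessity) Condition (i) is necessary by Theorem 2. Suppose $\mathscr R^0_{\mathcal S}$ is a proper subspace of $\mathscr N^0_{\mathcal S}$. The feedback terms of the channels in $\mathcal S$ map into $\mathscr R^0_{\mathcal S}\otimes\mathbb R^d$. Those of the other channels vanish on $\mathscr N^0_{\mathcal S}\otimes\mathbb R^d$. So both spaces are invariant under $A+BFC$, and the map induced on their nonzero quotient does not depend on $F$. Its eigenvalues are fixed.

(Sufficiency) In the representation (4), $T=HG/\lambda$, $X=E$, $Y=K$ and $Z=0$. Let $\mathcal S$ be blocked. Then, for $t\ge1$,

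$$C^{(j_0)}_{\mathbf k-\mathcal S}A^{(j_1)}\cdots A^{(j_{t-1})}B^{(j_t)}_{\mathcal S}=K_{\mathbf k-\mathcal S}\Pi_{j_0}(HG)\Pi_{j_1}\cdots(HG)\Pi_{j_t}E_{\mathcal S}=0.$$

So $\mathscr R^0_{\mathcal S}\subset\mathscr N^0_{\mathcal S}$, and the two spaces are equal by (ii).

Extend both spaces to $\mathbb F$. If $w\in\mathscr N_{\mathcal S}$, then (4) shows that every product $C^{(j_0)}_{\mathbf k-\mathcal S}A^{(j_1)}\cdots A^{(j_t)}$ annihilates $Gw$. Hence $G\mathscr N_{\mathcal S}\subset\mathscr N^0_{\mathcal S}$. Applying $H$ to the products that span $\mathscr R^0_{\mathcal S}$ gives $H\mathscr R^0_{\mathcal S}\subset\mathscr R_{\mathcal S}$. Therefore $T\mathscr N_{\mathcal S}\subset\mathscr R_{\mathcal S}$, that is, $T_{\mathcal S}=0$. Theorem 2 now gives structural completeness.

(Sharpness) Consider the 2-channel system

$$\begin{aligned}\dot x_0&=b_0u_1,& y_2&=c_0x_0,\\ \dot x_\alpha&=p_1x_\alpha+b_\alpha u_{2,\alpha},\qquad& y_{1,\alpha}&=c_\alpha x_\alpha,\qquad\alpha=1,\dots,r,\end{aligned}$$

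in which $p_1$ and all the $b$'s and $c$'s are distinct parameters. It has multiplicity $r$.

Set every parameter equal to the scalar 1. Take $u_1=y_{1,1}$ and $u_{2,1}=y_2$, with the other inputs zero. The closed-loop matrix is $\begin{bmatrix}0&1\\1&1\end{bmatrix}\oplus I_{r-1}$, which is nonsingular. So (i) holds.

For $\mathcal S=\emptyset$ and $\mathcal S=\mathbf k$, the spaces $\mathscr R^0_{\mathcal S}$ and $\mathscr N^0_{\mathcal S}$ are equal. For $\mathcal S=\{1\}$ and $\mathcal S=\{2\}$, they are nonzero and complementary. So (ii) holds.

In dimension $d$, the matrix in (9) for $\mathcal S=\{1\}$ is the direct sum of $r$ copies of $\lambda I-P_1$ and one block of size $2d$. At an eigenvalue of $P_1$, its rank is at most $r(d-1)+2d$. If $d<r$, this is less than the order $(r+1)d$. Every eigenvalue of $P_1$ is then fixed. ∎

### D. Proof of Theorem 4

**Proposition 2** [19], [20]. *Whether a square pencil with rational coefficients is full can be decided in deterministic polynomial time.*

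There may be exponentially many blocked sets, but one chain of them is enough. Draw an arc from channel $i$ to channel $i'\ne i$ if the $(i',i)$ block of $Z$ is nonzero or $Y_{\{i'\}}\mathscr R_{\{i\}}\ne0$. Since $\mathscr R_{\mathcal S}=\sum_{i\in\mathcal S}\mathscr R_{\{i\}}$, a set is blocked exactly when no arc leaves it. The blocked sets are therefore closed under union and intersection.

**Lemma 8.** *Let $\emptyset=\mathcal S_0\subset\dots\subset\mathcal S_t=\mathbf k$ be a maximal chain of blocked sets. If every $T_{\mathcal S_a}$ is graded nilpotent, then so is $T_{\mathcal S}$ for every blocked $\mathcal S$.*

**Proof of Lemma 8:** Regard a graded $T$-invariant subspace $\mathscr V$ as a module over the algebra generated by $T$ and the $\Pi_j$. Let $\nu(\mathscr V)$ count its composition factors on which $T$ is nonzero. By the Jordan–Hölder theorem, $\nu$ is monotone and

$$\nu(\mathscr V+\mathscr W)+\nu(\mathscr V\cap\mathscr W)=\nu(\mathscr V)+\nu(\mathscr W).$$

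For blocked $\mathcal S$, put $f(\mathcal S)=\nu(\mathscr N_{\mathcal S})-\nu(\mathscr R_{\mathcal S})\ge0$. This number is zero exactly when $T_{\mathcal S}$ is graded nilpotent.

For blocked $\mathcal S$ and $\mathcal T$, the definitions give

$$\begin{aligned}\mathscr R_{\mathcal S\cup\mathcal T}&=\mathscr R_{\mathcal S}+\mathscr R_{\mathcal T},&\quad\mathscr R_{\mathcal S\cap\mathcal T}&\subset\mathscr R_{\mathcal S}\cap\mathscr R_{\mathcal T},\\ \mathscr N_{\mathcal S\cup\mathcal T}&\supset\mathscr N_{\mathcal S}+\mathscr N_{\mathcal T},&\mathscr N_{\mathcal S\cap\mathcal T}&=\mathscr N_{\mathcal S}\cap\mathscr N_{\mathcal T}.\end{aligned}$$

Hence $f(\mathcal S)+f(\mathcal T)\le f(\mathcal S\cup\mathcal T)+f(\mathcal S\cap\mathcal T)$.

Apply this inequality to $\mathcal S\cap\mathcal S_a$ and $\mathcal S_{a-1}$. By maximality of the chain, their union is $\mathcal S_{a-1}$ or $\mathcal S_a$, and $f$ vanishes on both. So $f(\mathcal S\cap\mathcal S_a)\le f(\mathcal S\cap\mathcal S_{a-1})$. By induction, $f(\mathcal S)\le f(\emptyset)=0$. ∎

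**Proof of Theorem 4:** Write (6) as $\lambda D-M(p,\tilde p)$, where $D=\operatorname{blkdiag}\{I_n,0\}$. Form the rational pencil

$$A_0\otimes D-I_n\otimes M(p,\tilde p).$$

Triangularizing $A_0$ over $\mathbb C$ makes this pencil block triangular. Its diagonal blocks are the pencils (6) at the eigenvalues of $A_0$. By Theorem 1, a pencil is full exactly when its determinant is nonzero in all large dimensions. So the displayed pencil is full exactly when $\Lambda_0=\emptyset$, and Proposition 2 decides this.

The remaining steps are linear algebra over $\mathbb Q(\lambda)$. A basis of $\mathscr R_{\mathcal S}$ can be selected greedily from the columns of its spanning products, using at most $N$ factors $T$. The annihilator of $\mathscr N_{\mathcal S}$ is found dually. This gives the graph on the channels. Ordering its strongly connected components gives a maximal chain of at most $k+1$ blocked sets.

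For each set $\mathcal S$ in the chain, start from $\mathscr V=\mathscr N_{\mathcal S}$ and repeat

$$\mathscr V\longmapsto\mathscr R_{\mathcal S}+\sum_j\Pi_jT\mathscr V.$$

These subspaces decrease, and $T_{\mathcal S}$ is graded nilpotent exactly when they reach $\mathscr R_{\mathcal S}$ within $N$ steps. Bases can again be selected from products of at most $N$ factors $\Pi_jT$ applied to the initial basis vectors. Degrees and bit sizes therefore remain polynomially bounded. By Lemma 8, these tests decide the condition of Theorem 2. ∎

## VI. Concluding Remarks

This paper determines the generic fixed spectrum of a multi-channel system that depends polynomially on unrestricted $d\times d$ parameters, provided that no parameter is used more than $d$ times. In that range, structural completeness does not depend on $d$ and is decidable in polynomial time for rational data. The range cannot be enlarged. The rank-one assumption of [4] is its scalar instance.

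Three questions remain open here:

1. What is the least dimension for Theorem 1 alone? The sharpness example concerns moving eigenvalues, so the rank formula may hold below $d=r$.
2. Do similar results hold for constrained parameters, such as symmetric matrices? These lack the invariance under similarity on which Lemma 2 relies.
3. Can a parameter value with empty fixed spectrum be constructed deterministically in polynomial time in dimension $d=r$?

## References

[1] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Automat. Control*, vol. 18, 1973.

[2] J. P. Corfmat and A. S. Morse, "Decentralized control of linear multivariable systems," *Automatica*, vol. 12, 1976.

[3] Z. Gong and M. Aldeen, "Stabilization of decentralized control systems," *J. Math. Systems Estim. Control*, vol. 7, 1997.

[4] F. Liu and A. S. Morse, "Structural completeness of a multi-channel linear system with dependent parameters," arXiv:1904.01505, 2019.

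[5] M. E. Sezer and D. D. Šiljak, "Structurally fixed modes," *Systems Control Lett.*, vol. 1, 1981.

[6] C.-T. Lin, "Structural controllability," *IEEE Trans. Automat. Control*, vol. 19, 1974.

[7] K. Murota, "A matroid-theoretic approach to structurally fixed modes of control systems," *SIAM J. Control Optim.*, vol. 27, 1989.

[8] Y. Zhang and T. Zhou, "Structural controllability of a networked dynamic system with LFT parameterized subsystems," arXiv:1806.03479, 2018.

[9] V. Kabanets and R. Impagliazzo, "Derandomizing polynomial identity tests means proving circuit lower bounds," *Comput. Complexity*, vol. 13, 2004.

[10] L. Lovász, "Singular spaces of matrices and their application in combinatorics," *Bol. Soc. Brasil. Mat.*, vol. 20, 1989.

[11] H. Derksen and V. Makam, "Polynomial degree bounds for matrix semi-invariants," *Adv. Math.*, vol. 310, 2017.

[12] T. Oki and T. Soma, "Algebraic algorithms for fractional linear matroid parity via non-commutative rank," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2023.

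[13] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, "Non-commutative Edmonds' problem and matrix semi-invariants," *Comput. Complexity*, vol. 26, 2017.

[14] J. A. Ball, G. Groenewald, and T. Malakorn, "Structured noncommutative multidimensional linear systems," *SIAM J. Control Optim.*, vol. 44, 2005.

[15] M. Brešar and I. Klep, "A local-global principle for linear dependence of noncommutative polynomials," *Israel J. Math.*, vol. 193, 2013.

[16] J. W. Helton, I. Klep, and J. Volčič, "Geometry of free loci and factorization of noncommutative polynomials," *Adv. Math.*, vol. 331, 2018.

[17] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.*, vol. 52, 2004.

[18] B. D. O. Anderson and D. J. Clements, "Algebraic characterization of fixed modes in decentralized control," *Automatica*, vol. 17, 1981.

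[19] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, "Operator scaling: theory and applications," *Found. Comput. Math.*, vol. 20, 2020.

[20] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, "Constructive non-commutative rank computation is in deterministic polynomial time," *Comput. Complexity*, vol. 27, 2018.
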